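# Tight Competitive Bounds for Age of Information under General Interference with Arbitrary Arrivals and Packet Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ sources that send updates over a shared system whose feasible transmission rates form a fixed, known, convex and down-closed capacity region. Updates have arbitrary generation times and arbitrary positive sizes, which are revealed on generation. Transmissions may be preempted and resumed. The objective is to minimize the weighted time-average age of information (AoI) with a causal policy.

We determine the optimal competitive ratio, in the worst case over regions, up to a universal constant factor. It is $\Theta(\log N)$ for general weights and $\Theta(\log\log N)$ for equal weights. More precisely, suppose that weights differ by a factor of at most $W$, sizes within each source differ by a factor of at most $P$, and each transmission mode appears in at most $d$ linear constraints. Then the optimal ratio is $\Theta(1+\ln\mu)$, where $\mu=\min\{N,P,1+\ln d,1+\ln(NW)\}$. A deterministic policy attains this bound, and randomization cannot improve its order. In particular, the ratio is constant for any number of sources on one shared channel, on unrelated parallel channels, or on a switch. No constant ratio holds for all conflict graphs.

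## 1 Introduction

An online scheduler must serve jobs without knowing what will arrive later. The cost of this ignorance depends on the objective and on how resources are shared. On one server, the shortest remaining processing time (SRPT) rule is optimal for flow time [17]. On parallel servers a logarithmic loss is unavoidable [12], and with weights no constant ratio is possible even on one server [4, 13]. Weighted completion time is more forgiving: it admits a constant ratio whenever the feasible service rates form a packing polytope [7].

Monitoring systems call for a different objective. The *age of information* (AoI) of a source is the time since the generation of its newest delivered update [10]. A scheduler may skip updates, but it gains nothing from an update until the whole of it has been sent. Hence service spent on a large update can be wasted when a smaller and fresher one appears.

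Most guarantees for several sources rest on stochastic assumptions. Constant factors are known for single-packet updates with random arrivals [9], for single-packet updates under general interference [18], and for one channel with a fixed update length per source [21]. For renewal arrivals and i.i.d. service times, the ratio in [16] depends on the variability of the arrivals. Adversarial analyses cover single-packet updates over unobserved channels [3] and a single device with varying update costs [6]. A closely related staleness objective for data warehouses, where data cannot be skipped, was studied in [5] for sufficiently fast processors.

The closest work is that of Saurav and Vaze [15], who let both generation times and sizes be arbitrary. For one source, they showed that SRPT has an unbounded competitive ratio and gave a $4$-competitive policy. They asked whether constant ratios are possible with multiple sources.

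We answer this question for general capacity regions. The answer depends on how the sources interfere.

**Contributions.** Let $N$, $W$, $P$ and $d$ bound the number of sources, the ratio of weights, the ratio of sizes within a source, and the number of constraints per transmission mode (see Section 2). Any of $W,P,d$ may be infinite. Put
$$\mu=\min\{N,\;P,\;1+\ln d,\;1+\ln(NW)\}.\tag{1}$$
For fixed regions, known sizes and preemptive service, we prove that the best ratio that can be guaranteed under these bounds is $\Theta(1+\ln\mu)$, with or without randomization (Theorems 7 and 10). This gives the following four laws.

| Restriction | Optimal worst-case competitive ratio |
|---|---|
| $N$ sources, arbitrary weights | $\Theta(\log N)$ |
| $N$ sources, equal weights | $\Theta(\log\log N)$ |
| at most $d$ constraints per mode | $\Theta(\log\log d)$ |
| size ratio at most $P$ within each source | $\Theta(\log P)$ |

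A shared channel has $d=1$, while unrelated channels and switches have $d=2$. For these systems the question of [15] has a positive answer. In general the answer is negative, even for pairwise interference and equal weights (Theorem 11). The bound in terms of $P$ also holds when the region changes adversarially and is observed as it changes (Corollary 9).

Our policy, SRPT$^Q$, averages a proportionally fair allocation [11, 7] and a max-weight allocation [19]. The max-weight index is a capped form of the rule "squared waiting time over size" from data broadcast [20]. The cap limits the service wasted on updates that are later abandoned. It is a handicap only when sizes fall sharply, and in that case the fair allocation is enough. We prove this by spreading the offline schedule out in time, using among other tools a John–Nirenberg argument [8].

The lower bound runs a guessing game at many time scales at once. The game is in the spirit of the pick-a-winner problem [1] and the halving construction of [2]. Graphs of polynomials, as in the designs of [14], keep the number of sources small. Nested constructions have also been used for flow time in polytope scheduling when sizes are hidden [7, 22].

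## 2 System Model

There are $N$ sources with weights $w_k>0$, where $\max_k w_k\le W\min_k w_k$. An input $\mathcal I$ lists the updates $(g,s)$ of each source, with generation time $g\ge0$ and size $s>0$. Every bounded interval contains finitely many generations. Sizes of updates of the same source differ by a factor of at most $P$.

The *capacity region* $\mathcal C\subset\mathbb R_+^N$ is compact, convex and down-closed, and contains a strictly positive vector. A policy chooses a measurable rate vector $x(t)\in\mathcal C$. It may divide $x_k(t)$ in any way among the updates that source $k$ has generated so far. An update is *delivered* once its accumulated service equals its size. A *causal* policy knows $\mathcal C$ and the weights, and learns $(g,s)$ at time $g$. An *offline* policy knows $\mathcal I$ in advance.

Let $\lambda_k(t)$ be the largest generation time among the updates of source $k$ delivered by time $t$, or $0$ if there are none. The AoI of source $k$ is $\Delta_k(t)=t-\lambda_k(t)$. For a policy $\pi$, put
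$$J_\pi(H)=\int_0^H\sum_k w_k\Delta_k(t)\,dt,\qquad \overline\Delta_\pi=\limsup_{H\to\infty}\frac{\mathbb E[J_\pi(H)]}{H}.$$
The expectation is over the random choices of the policy, with the input fixed beforehand.

**Definition 1.** The competitive ratio $\mathrm{CR}_\pi$ is the infimum of all $c$ such that $\overline\Delta_\pi(\mathcal I)\le c\,\overline\Delta_{\pi^\star}(\mathcal I)$ for every input $\mathcal I$ and every offline policy $\pi^\star$.

We say that $\mathcal C$ has *degree at most $d$* if it has the following description. Each source $k$ has its own finite set $\mathcal M_k$ of *modes*, there are finitely many constraints $e$ with coefficients $\alpha_{ej}\ge0$, and
$$\mathcal C=\Big\{\Big(\sum_{j\in\mathcal M_k}\xi_j\Big)_{k}\;:\;\xi\ge0,\ \ \sum_j\alpha_{ej}\xi_j\le1\ \text{ for all }e\Big\},$$
where each mode $j$ has $\alpha_{ej}>0$ for at most $d$ constraints. The value $d=\infty$ imposes no restriction on $\mathcal C$.

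**Example 2.** One shared channel is the region $\sum_kx_k\le1$, so $d=1$. With unrelated parallel channels, a mode is a source–channel pair with its own speed. It uses the time of one channel and of one source, so $d=2$. A switch has one constraint per port, so again $d=2$. Bandwidth sharing over routes of at most $d$ links has degree at most $d$, however many routes each source has.

Under *general interference* [19, 18], we are given a subset-closed family of *activation sets*. These are the sets of sources that can transmit together at unit rate, and $\mathcal C$ is the convex hull of their indicator vectors. For a *conflict graph*, the activation sets are the independent sets.

**Remark 3.** Convexity expresses time-sharing. Suppose instead that exactly one activation set must be used at each instant, as on the channel of [15]. A policy can then cut time into slots of length $\varepsilon$ and reproduce in each slot the service prescribed for the previous one. Deliveries are delayed by at most $2\varepsilon$, which adds at most $2\varepsilon\sum_kw_k$ to the average AoI.

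### Notations

Our policy divides the time of each source into *cycles*, the first of which starts at time $0$. In a cycle that starts at time $a$, only updates generated at or after $a$ are *eligible*. The whole rate of the source goes to an eligible update of least remaining size, and is unused if there is none. The first delivery ends the cycle and starts the next one. We call this the *cycle rule*. Each completed cycle contains a generation, so a bounded interval meets finitely many cycles.

For $t$ in a cycle of source $k$ that starts at $a$, let $u_k(t)=t-a$. Let $\sigma_k(t)$ be the least original size of an update of source $k$ generated in $[a,t]$, or $\infty$ if there is none. Thus $\sigma_k$ is non-increasing within a cycle.

In the analysis we fix a horizon $H$ and cut all cycles at $H$. For a cycle $I=[a,a+T_I)$ of source $k$, we write $w_I=w_k$ and $S_I=w_IT_I^2$. Finally, $S=\sum_IS_I$ is the sum over the cycles of all sources.

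## 3 General Bounds on Average AoI

**Lemma 4.** A policy $\pi$ that follows the cycle rule satisfies:

1. $J_\pi(H)\le\frac32S$ and $\int_0^H\sum_kw_ku_k(t)\,dt=\frac12S$.
2. $\int_t^{a+T_I}x_k\le\sigma_k(t)$ for every $t$ in a cycle $I=[a,a+T_I)$ of source $k$.

*Proof.* Let $T_1,T_2,\dots$ be the cycle lengths of one source, and let $T_0=0$. An update delivered at the end of a cycle was generated in that cycle. So the AoI during cycle $n$ is at most $T_{n-1}+u_k(t)$. Its integral is at most $T_{n-1}T_n+T_n^2/2\le T_{n-1}^2/2+T_n^2$. Summing gives the first bound, and the identity follows by integrating $u_k$.

For part 2, assume $\sigma_k(t)<\infty$. The least remaining size of an eligible update is at most $\sigma_k(t)$ at time $t$. It then falls at rate $x_k$, can jump only downwards, and stays positive until the cycle ends. ∎

**Lemma 5.** Suppose that, under some policy, exactly $n$ updates of source $k$ are both generated and delivered within a closed interval $U$. Then $\int_U\Delta_k\ge |U|^2/(2(n+1))$.

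*Proof.* The generation times of these updates cut $U$ into $n+1$ pieces, some possibly empty. Inside a piece, $\lambda_k$ is at most the left endpoint of the piece. So a piece of length $h$ contributes at least $h^2/2$. The claim follows by convexity. ∎

## 4 SRPT$^Q$ Policy

Define
$$\kappa=\min\{N,\ 12\ln(32d),\ 4\log_2(512NW)\},\qquad Q=400\kappa.$$
Let $\sigma_k^-(t)=\sigma_k(t-u_k(t)/2)$. This is the least size seen in the first half of the elapsed part of the cycle. The *index* of source $k$ is $\beta_k(t)=0$ if $\sigma_k^-(t)=\infty$, and otherwise
$$\beta_k(t)=\frac{w_k\,u_k(t)^2}{\max\{\sigma_k(t),\ \sigma_k^-(t)/Q\}}.\tag{2}$$

> **Algorithm 1: SRPT$^Q$.** At time $t$:
> 1. Let $x^F(t)$ maximize $\sum_kw_ku_k(t)\ln x_k$ over $\mathcal C$.
> 2. Let $x^M(t)$ maximize $\sum_k\beta_k(t)x_k$ over $\mathcal C$, with ties broken lexicographically.
> 3. Use the rates $x(t)=\frac12\big(x^F(t)+x^M(t)\big)$, and serve each source by the cycle rule.

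We ignore the isolated instants at which some $u_k$ vanishes. At all other times $x^F(t)$ is unique and strictly positive. Between deliveries, the rates are measurable functions of time determined by the input so far, so the policy is well defined. It does not need to know $P$. The optimality conditions of steps 1 and 2 say that, for every $z\in\mathcal C$,
$$\sum_kw_ku_k(t)\frac{z_k}{x_k^F(t)}\le\sum_kw_ku_k(t),\qquad \beta(t)\cdot z\le\beta(t)\cdot x^M(t)\le2\,\beta(t)\cdot x(t).\tag{3}$$

**Remark 6.** The quantity $\int\beta_kx_k$ can be read as the price that source $k$ pays for its service. Without the cap in (2), a source could pay a constant fraction of $S_I$ again each time $\sigma_k$ halves. With the cap, it pays $O(S_I\ln Q)$ over the whole cycle.

**Theorem 7.** For every input, every offline policy $\pi^\star$ and every horizon $H$,
$$J_{\mathrm{SRPT}^Q}(H)\le1000\,L\,J_{\pi^\star}(H),\qquad\text{where } L=1+\ln\min\{P,Q\}.$$
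In particular, $\mathrm{CR}_{\mathrm{SRPT}^Q}=O(1+\ln\mu)$.

Fix $\pi^\star$, and let $y(t)$ be its rate vector. We sort the cycles of SRPT$^Q$ into three classes. A cycle $I=[a,a+T)$ of source $k$ is

- *idle* if no update of source $k$ is both generated and delivered in $[a,a+T/4]$ under $\pi^\star$;
- *falling* if it is not idle and $\sigma_k(a+3T/4)<\sigma_k(a+T/4)/Q$;
- *steady* otherwise.

The proof of the theorem rests on two estimates.

**Lemma 8.** Under SRPT$^Q$:

1. $\int_0^H\beta(t)\cdot x(t)\,dt\le\frac43LS$.
2. $\sum_{I\text{ falling}}S_I\le S/4$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 7.* For an idle cycle put $n_I=0$. For a steady cycle of source $k$, let $n_I$ count the updates of source $k$ that are both generated and delivered in $U_I=[a+T/2,a+3T/4]$ under $\pi^\star$. Apply Lemma 5 to the first quarter of each idle cycle, and to $U_I$ for each steady cycle. This gives
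$$\sum_{I\text{ not falling}}\frac{S_I}{n_I+1}\le32\,J_{\pi^\star}(H).\tag{4}$$

Let $I$ be steady and $t\in U_I$. Then $\sigma_k^-(t)\le\sigma_k(a+T/4)<\infty$, and
$$\sigma_k(t)\ge\sigma_k(a+3T/4)\ge\sigma_k(a+T/4)/Q\ge\sigma_k^-(t)/Q.$$
So the denominator in (2) equals $\sigma_k(t)$, and $\beta_k(t)\ge S_I/(4\sigma_k(t))$.

An update of size $s$ counted by $n_I$ receives $s$ units of service from $\pi^\star$, all at times in $U_I$ when $\sigma_k(t)\le s$. Hence $\int_I\beta_ky_k\ge n_IS_I/4$. By (3) and Lemma 8(1),
$$\sum_{I\text{ not falling}}(n_I+1)S_I\le S+4\int_0^H\beta\cdot y\le S+\frac{32}3LS\le\frac{35}3LS.\tag{5}$$

By Lemma 8(2), the Cauchy–Schwarz inequality, (4) and (5),
$$\Big(\frac34S\Big)^2\le\Big(\sum_{I\text{ not falling}}S_I\Big)^2\le32\,J_{\pi^\star}(H)\cdot\frac{35}3LS.$$
Thus $S\le664\,L\,J_{\pi^\star}(H)$, and Lemma 4(1) gives the stated inequality. Finally, $\kappa\le42\min\{N,1+\ln d,1+\ln(NW)\}$, so $L=O(1+\ln\mu)$. ∎

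**Corollary 9.** Let $P<\infty$. Suppose that the region is an arbitrary piecewise constant function $\mathcal C(t)$ with compact, convex, down-closed values, and that $\mathcal C(t)$ is revealed at time $t$. Then the cycle rule with $Q=\infty$ and $x=x^M$ has competitive ratio at most $1000(1+\ln P)$.

*Proof.* With $Q=\infty$, no cycle is falling. The proof above uses the allocation $x^F$, and the fact that the region is fixed, only in Lemma 8(2). ∎

## 5 Lower Bounds for All Causal Policies

We now show that Theorem 7 has the right order in all four parameters at once. A fixed region is a special case of a varying one, so Corollary 9 has the right order too.

**Theorem 10.** For all $N,W,P,d\ge1$, there is a system given by activation sets, with at most $N$ sources, weight ratio at most $W$ and degree at most $d$, with the following property. On inputs of size ratio at most $P$, every causal policy, randomized or not, has competitive ratio at least $\frac1{48}\lfloor(\log_2\mu)/768\rfloor$.

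Every competitive ratio is at least $1$, so Theorems 7 and 10 together give $\Theta(1+\ln\mu)$.

**Theorem 11.** There are conflict graphs with at most $N$ sources of equal weight on which every causal policy, randomized or not, has competitive ratio $\Omega(\sqrt{\log\log N})$ when sizes are unrestricted.

Both proofs arrange the sources in levels, each with its own time scale. An offline policy can serve all levels together. A causal policy that does so must guess which sources to favor, and it usually guesses wrongly. Making up for a wrong guess at one level blocks the faster levels, so each level gets very little time for it.

### Layered systems

Fix integers $R,D\ge1$, and put
$$K=16(R+1)8^R,\qquad B=(R+1)D\,8^R,\qquad\tau_i=B^{1-i}.$$
A *layered system* has $N_0$ sources divided into levels $1,\dots,K$. Sources of level $i$ have weight $1/\tau_i$. The region is given by activation sets that include all singletons. There is a finite set $\Sigma$ of *states*, containing a special state $\bot$. For each $\theta\in\Sigma^K$ and each $i$, there is a set $A_i(\theta)$ of exactly $m\ge1$ sources of level $i$, which depends only on $\theta_1,\dots,\theta_{i-1}$.

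**States.** At level $i$, time is cut into *epochs* of length $(R+1)\tau_i$. An epoch consists of *rounds* $r=0,\dots,R-1$ followed by a *pause*, each of length $\tau_i$. Round $r$ opens with a *window* of length $s_r=8^{-r}\tau_i$, which is cut into $D$ equal *phases*.

Every round of every level makes an independent *draw* from one fixed finite distribution. The draw determines the state $\theta_i(t)$ in each phase of the round. Outside windows, $\theta_i(t)=\bot$.

An epoch of level $i+1$ has length $8^{-R}\tau_i/D$, and $\theta_i$ changes only at multiples of this length. It follows that $A_i(\theta(t))$ is constant on each epoch of level $i$. We call its members *active* in that epoch.

**Updates.** At the start of round $r$, each active source generates an update of size $\frac{31}{32}s_r$. In addition, time at level $i$ is cut into *ticks* of length $\eta_i=\tau_i/N_0$. At the start of each tick, every inactive source of level $i$ generates a *filler* update of size $\eta_i/(32N_0)$. During pauses, the active sources generate fillers as well.

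Since $N_0\ge K\ge8^R$, the size ratio within a source is at most $32N_0^2$. The input up to time $t$ is determined by the states up to time $t$.

We require two properties.

**(A)** Each draw designates some of the active sources of its level as *winners* of the round. Given all other draws, each active source wins with probability $p>0$. At every time, the current winners of all levels with $\theta_i(t)\ne\bot$ together form an activation set.

**(B)** Suppose that $x(t)\in\mathcal C$ is determined by the states up to time $t$. Then for active sources one can write $x_k(t)\le o_k(t)+\ell_k(t)$ with $o_k,\ell_k\ge0$, so that:

- $o_k(t)\le1$, and $o_k(t)=0$ outside the windows of the level of $k$;
- $\sum_{k\text{ active}}\ell_k(t)\le2m$, where the sum runs over all levels;
- in each round, the expected number of *lucky* sources is at most $m/(4R)$. An active source of that level is lucky in round $r$ if the integral of $o_k$ over the round exceeds $\frac34s_r$.

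The *cloned system* replaces each source of weight $w$, which is an integer, by $w$ clones of weight $1$ with the same updates. A set of clones is an activation set if the set of their originals is one.

**Lemma 12.** If a layered system satisfies (A) and (B), then every randomized causal policy has competitive ratio at least $pR/24$ on the inputs described above. The same holds for the cloned system.

*Proof.* See Appendix C. ∎

**Lemma 13.** For every $R\ge1$, with $D=96R$ and $q=2^D$, there is a layered system that satisfies (A) and (B) with $p=1/2$ and $N_0\le Kq^3$.

*Proof.* See Appendix D. ∎

**Lemma 14.** For every even $M\ge2$, with $R=M^2/4$ and $D=2$, there is a layered system given by a conflict graph that satisfies (A) and (B) with $p=1/M$ and $N_0\le(M+2)^K$.

*Proof.* See Appendix E. ∎

*Proof of Theorem 10.* Let $R=\lfloor(\log_2\mu)/768\rfloor$. We may assume $R\ge1$. Take the system of Lemma 13, so that $\mu\ge q^8$. By Lemma 12, both it and its cloned system force a ratio of at least $R/48$. We check that one of the two meets the given bounds.

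We have $K\le\sqrt q$ and $B\le q$. Hence $N_0^2\le q^7$, which gives $N_0\le N$ and $32N_0^2\le q^8\le P$. The largest weight, which is also the weight ratio, is $W_0=B^{K-1}$. It satisfies $N_0W_0\le q^{K+3}\le\exp(q)$.

The region is a full-dimensional polytope with at most $2^{N_0}$ vertices, so it has at most $2^{N_0^2}$ facets. Because it is down-closed, replacing the negative coefficients of a valid upper-bound inequality by zero keeps the inequality valid. So the region is described by $x\ge0$ and at most $2^{N_0^2}$ packing constraints, with one mode per source.

A vector lies in the cloned region exactly when its maxima over the clones of each source form a vector of the original region. So the cloned region needs one constraint for each original constraint and each choice of one clone per source. In both systems, the logarithm of the number of constraints is therefore at most
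$$N_0^2+N_0\ln W_0\le q^7+q^5\le q^8-1\le\ln d.$$

Finally, $\ln N+\ln W\ge q^8-1\ge2q$. If $W\ge\exp(q)$, use the weighted system. Otherwise $N\ge\exp(q)$, and we use the cloned system, which has equal weights and at most $N_0W_0$ sources. ∎

*Proof of Theorem 11.* Clone the system of Lemma 14. The result is again a conflict graph, in which clones of the same source are non-adjacent. It has at most $((M+2)B)^K=\exp(\exp(O(M^2)))$ sources. By Lemma 12, it forces a ratio of at least $M/96$. ∎

## 6 Conclusions

For preemptive service of updates with arbitrary generation times and known arbitrary sizes, the optimal worst-case competitive ratio over fixed capacity regions is $\Theta(1+\ln\mu)$, with $\mu$ as in (1). The constant guarantee of [15] thus extends, with a larger constant, to any number of sources when each mode meets boundedly many constraints. It fails under general interference. Variation in size is essential to this failure, since a bounded size ratio gives a constant on every region.

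We have not optimized the numerical constants, and they are large. For conflict graphs with equal weights, our bounds leave a gap between $\sqrt{\log\log N}$ and $\log\log N$. Store-and-forward networks, in which an update must finish one hop before it starts the next, are not covered by our model.

## References

1. B. Awerbuch, Y. Azar, A. Fiat, T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. STOC, 1996.
2. Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.
3. S. Banerjee, R. Bhattacharjee, A. Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. arXiv:2001.05471.
4. N. Bansal, H.-L. Chan. Weighted flow time does not admit O(1)-competitive algorithms. SODA, 2009.
5. M. Bateni, L. Golab, M. Hajiaghayi, H. Karloff. Scheduling to minimize staleness and stretch in real-time data warehouses. SPAA, 2009.
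6. Y.-P. Hsu, Y.-H. Tseng. Timely information updating for mobile devices without and with ML advice. arXiv:2512.17381.
7. S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. STOC, 2014.
8. F. John, L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 1961.
9. I. Kadota, E. Modiano. Minimizing the age of information in wireless networks with stochastic arrivals. *IEEE Trans. Mobile Computing*, 2021.
10. S. Kaul, R. Yates, M. Gruteser. Real-time status: how often should one update? INFOCOM, 2012.
11. F. Kelly, A. Maulloo, D. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Oper. Res. Soc.*, 1998.
12. S. Leonardi, D. Raz. Approximating total flow time on parallel machines. *J. Comput. Syst. Sci.*, 2007.
13. A. Lindermayr. Weighted flow time does not admit constant-competitive randomized algorithms. arXiv:2611.30319.
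14. N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.
15. K. Saurav, R. Vaze. Minimizing age of information under arbitrary arrival model with arbitrary packet size. arXiv:2205.03399.
16. K. Saurav, R. Vaze. Scheduling to minimize age of information with multiple sources. arXiv:2204.02953.
17. L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 1968.
18. R. Talak, S. Karaman, E. Modiano. Optimizing information freshness in wireless networks under general interference constraints. *IEEE/ACM Trans. Networking*, 2020.
19. L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.
20. N. Vaidya, S. Hameed. Scheduling data broadcast in asymmetric communication environments. *Wireless Networks*, 1999.
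21. Z. Zhao, V. Tripathi, I. Kadota. Scheduling policies for age minimization in wireless networks with mixed update sizes. arXiv:2503.23658.
22. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.

## A Proof of Lemma 8

### A.1 $\int_0^H\beta\cdot x\le\frac43LS$

Fix a cycle $I=[a,a+T)$ of source $k$. Put $\rho(t)=\int_t^{a+T}x_k$ and $Q'=\min\{P,Q\}$. For $h\in\{T,T/2,T/4,\dots\}$, consider the piece $[a+h/2,a+h)$, and let $\sigma_0=\sigma_k(a+h/2)$.

On this piece $\sigma_k^-(t)\ge\sigma_0$. So if $\sigma_0=\infty$, the index vanishes there. Otherwise, Lemma 4(2) gives $\rho(t)\le\sigma_k(t)\le\sigma_0$, and we also have $\sigma_k(t)\ge\sigma_0/P$. Therefore
$$\beta_k(t)\le \frac{w_kh^2}{\max\{\rho(t),\ \sigma_0/Q'\}}.$$
Since $\rho'=-x_k$ almost everywhere,
$$\int_{a+h/2}^{a+h}\beta_kx_k\,dt\le w_kh^2\int_0^{\sigma_0}\frac{d\rho}{\max\{\rho,\sigma_0/Q'\}}=w_kh^2(1+\ln Q').$$
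The values of $h^2$ sum to $\frac43T^2$. Summing over all cycles proves the claim. ∎

### A.2 $\sum_{I\text{ falling}}S_I\le S/4$

For a cycle $I$ of source $k$, let $Y_I=\int_Iy_k$ be the service that $\pi^\star$ gives to the source during $I$. The next proposition spreads this service evenly over the cycle, for nearly all cycles at once.

**Proposition 15.** There are a measurable $z:[0,H)\to\mathcal C$ and a family $\mathcal E$ of cycles with $\sum_{I\in\mathcal E}S_I\le S/32$ such that the following holds. For every cycle $I\notin\mathcal E$ of a source $k$,
$$z_k(t)\ge\frac{Y_I}{\kappa T_I}\tag{6}$$
for all $t\in I$ outside a set of measure at most $T_I/8$.

*Proof.* See Appendix B. ∎

Let $I=[a,a+T)\notin\mathcal E$ be a falling cycle of source $k$. Since $I$ is not idle,
$$Y_I\ge\sigma_k(a+T/4)>Q\,\sigma_k(a+3T/4).$$
Let $G$ be the part of the last quarter of $I$ on which (6) holds. Then $|G|\ge T/8$. By Lemma 4(2) and $x^F\le2x$, we have $\int_Gx_k^F\le2Y_I/Q$. The Cauchy–Schwarz inequality now gives
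$$\int_G\frac{dt}{x_k^F(t)}\ge\frac{QT^2}{128\,Y_I}.$$
On $G$ we also have $u_k\ge3T/4$, so
$$\int_Iw_ku_k\frac{z_k}{x_k^F}\,dt\ge w_k\cdot\frac{3T}4\cdot\frac{Y_I}{\kappa T}\cdot\frac{QT^2}{128\,Y_I}=\frac{3Q}{512\kappa}S_I.$$
By (3) and Lemma 4(1), the left-hand sides sum to at most $S/2$. With $Q=400\kappa$, we obtain
$$\sum_{I\text{ falling}}S_I\le\Big(\frac{256}{1200}+\frac1{32}\Big)S\le\frac S4.\qquad∎$$

## B Proof of Proposition 15

It suffices to prove the statement with $\kappa$ replaced by each of the three terms in its definition. Extend $y$ by zero outside $[0,H)$. Since $\mathcal C$ is closed and convex, the average of $y$ over any interval lies in $\mathcal C$.

### B.1 The bound $N$

Let $I$ be a cycle of source $k$. By down-closedness, the vector with $Y_I/T_I$ in coordinate $k$ and zeros elsewhere lies in $\mathcal C$. Let $z(t)$ be the mean of these vectors over the $N$ cycles that contain $t$, and take $\mathcal E=\emptyset$.

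### B.2 The bound $4\log_2(512NW)$

Let $T^{\max}(t)$ be the greatest length of a cycle containing $t$. Call a cycle $I\ni t$ *minor at $t$* if $T_I<T^{\max}(t)/(256NW)$. Then
$$\sum_{I\text{ minor at }t}w_IT_I\le\frac{(\min_kw_k)\,T^{\max}(t)}{256}\le\frac1{256}\sum_{I\ni t}w_IT_I.$$
Let $\mathcal E$ consist of the cycles that are minor on more than an eighth of their length. Integrating over $t$ gives $\frac18\sum_{I\in\mathcal E}S_I\le S/256$, as required.

Let $I$ be the cycle of source $k$ that contains $t$. Set $z_k(t)=0$ if $I$ is minor at $t$, and $z_k(t)=Y_I/(\kappa T_I)$ otherwise.

To check feasibility, group the non-minor cycles containing $t$ by length into classes $(h/2,h]$, where $h=2^{-j}T^{\max}(t)$. There are at most $\log_2(512NW)=\kappa/4$ classes. The cycles of one class lie in $[t-h,t+h]$. So their values $Y_I/T_I$ are, coordinate by coordinate, at most $4$ times the average of $y$ over that interval. Convexity and down-closedness give $z(t)\in\mathcal C$.

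### B.3 The bound $12\ln(32d)$

Choose measurable mode rates $\xi(t)$ that realize $y(t)$. For a cycle $I$ of source $k$ and a mode $j\in\mathcal M_k$, put $Y_{I,j}=\int_I\xi_j$. Let $\Lambda_e(I)=\sum_{j\in\mathcal M_k}\alpha_{ej}Y_{I,j}$. The cycles of one source are disjoint, so integrating constraint $e$ gives
$$\sum_{I\subseteq U}\Lambda_e(I)\le|U|\qquad\text{for every interval }U.\tag{7}$$
Define
$$F_{e,T}(t)=\sum_{I\ni t,\ T_I\le T}\frac{\Lambda_e(I)}{T_I}.$$

Fix a cycle $I_0$ of length $T$. Expand the $n$th power of $F_{e,T}$ and sort each tuple of cycles by length. This gives
$$\int_{I_0}F_{e,T}^{\,n}\le n!\sum_{I_1,\dots,I_n}T_{I_n}\prod_{h=1}^n\frac{\Lambda_e(I_h)}{T_{I_h}},$$
where each $I_h$ meets $I_{h-1}$ and is no longer than it. Given $I_{n-1}$, all choices of $I_n$ lie in one interval of length $3T_{I_{n-1}}$. By (7), their values $\Lambda_e(I_n)$ sum to at most $3T_{I_{n-1}}$. Repeating this step bounds the right-hand side by $n!\,3^nT$.

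Summing the exponential series yields $\int_{I_0}\exp(F_{e,T}/6)\le2T$. With $\vartheta=6\ln(32d)$, Markov's inequality gives
$$\big|\{t\in I_0:F_{e,T}(t)>\vartheta\}\big|\le\frac T{16d}.\tag{8}$$

Let $I$ be the cycle of source $k$ that contains $t$. Call a mode $j\in\mathcal M_k$ *open at $t$* if $F_{e,T_I}(t)\le\vartheta$ for all $e$ with $\alpha_{ej}>0$. Give each open mode the rate $Y_{I,j}/(\vartheta T_I)$, and give every other mode the rate zero. Let $z(t)$ be the resulting vector of source rates.

These rates satisfy every constraint $e$. Indeed, among the open modes with $\alpha_{ej}>0$, if there are any, take one whose current cycle $I$ is longest. The total load on $e$ is then at most $F_{e,T_I}(t)/\vartheta\le1$.

By (8), each mode of source $k$ fails to be open on at most a sixteenth of $I$. So the sum of $Y_{I,j}$ over the modes that are not open has average at most $Y_I/16$ on $I$. It therefore exceeds $Y_I/2$ on at most an eighth of $I$. At all other times, $z_k(t)\ge Y_I/(2\vartheta T_I)$. This proves the statement with $\mathcal E=\emptyset$. ∎

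## C Proof of Lemma 12

### C.1 An offline policy has average AoI at most $3Km/p$ almost surely

The offline policy gives a share $31/32$ of its time to the activation set in (A). It divides the rest equally among the $N_0$ singletons. Each winner then delivers the update of its round by the end of the window, and each filler is delivered by the end of its tick.

Because of the pauses, every source of level $i$ starts each epoch with AoI at most $\eta_i$. An inactive source has AoI at most $2\eta_i$ throughout the epoch. So all inactive sources together contribute at most $2$ to the weighted AoI.

For an active source, let $X$ be the number of consecutive rounds of the present epoch that it lost immediately before the current round or pause. Its weighted AoI is at most $X+2$, and $\mathbb E[X]\le1/p-1$. The resulting bound on the total weighted AoI has expectation at most $Km(1/p+1)+2\le3Km/p$.

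The integrals of this bound over successive epochs of level $1$ are bounded and i.i.d. The claim follows from the strong law of large numbers.

### C.2 A causal policy has average AoI at least $KmR/8$ with positive probability

Fix the random choices of the policy and apply (B). Consider a pair consisting of an epoch of some level $i$ and a source $k$ active in it. Call the pair *starved* if $k$ is lucky in no round of the epoch, and the integral of $\ell_k$ over the epoch is at most $8^{-R}\tau_i/2$.

For a starved pair, the service that the update of round $r$ receives before the pause is at most
$$\frac34s_r+\sum_{r'>r}s_{r'}+\frac{8^{-R}\tau_i}2\le\Big(\frac34+\frac17+\frac1{16}\Big)s_r<\frac{31}{32}s_r.$$
So no update of source $k$ generated in the epoch is delivered before the pause. The pair therefore contributes at least $R^2\tau_i/2$ to $J$. This is at least $R/4$ times the length of the epoch.

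Let $H$ be a multiple of the epoch length of level $1$, and measure each pair by the length of its epoch. The pairs in $[0,H)$ have total measure $KmH$. A pair can fail to be starved in two ways.

- The source is lucky in some round. By (B), such pairs have expected measure at most $KmH/4$.
- The integral of $\ell_k$ exceeds $8^{-R}\tau_i/2$, which is $8/K$ times the epoch length. These integrals sum to at most $2mH$, so such pairs have measure at most $KmH/4$.

Let $Z_H$ be $R/(4H)$ times the measure of the starved pairs. Then $J_\pi(H)/H\ge Z_H$, $\;0\le Z_H\le KmR/4$, and $\mathbb E[Z_H]\ge KmR/8$. The last bound survives averaging over the choices of the policy. By the reverse Fatou lemma,
$$\mathbb E_{\mathcal I}\big[\overline\Delta_\pi(\mathcal I)\big]\ge\mathbb E_{\mathcal I}\Big[\limsup_H\mathbb E[Z_H\mid\mathcal I]\Big]\ge\frac{KmR}8.$$
Hence $\overline\Delta_\pi(\mathcal I)\ge KmR/8$ with positive probability. Some such input also satisfies C.1, and on it the ratio is at least $pR/24$.

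### C.3 The cloned system

Take any causal policy for the cloned system. At time $0$, choose one clone of each source uniformly at random, and give each original source the service of its chosen clone. This is a feasible randomized causal policy for the original system, and it has the same expected value of $J(H)$. So C.2 applies to it. The offline policy of C.1 can be copied to all clones at the same cost. ∎

## D Proof of Lemma 13

Let $\Sigma$ consist of $\bot$ and all binary strings of length less than $D$. It has $q=2^D$ elements, and we identify it with the field $\mathbb F_q$ in any fixed way. The sources of level $i$ are the tuples $(i,v,\gamma,\zeta)$ with $v\in\mathbb F_2^D\setminus\{0\}$ and $\gamma,\zeta\in\mathbb F_q$. Thus $N_0\le Kq^3$. Put
$$A_i(\theta)=\Big\{(i,v,\gamma,\zeta):\ \zeta=\sum_{h<i}\theta_h\gamma^{h-1}\Big\},\qquad m=(q-1)q.$$
Distinct polynomials of degree less than $K$ agree at fewer than $K$ points, and $K^2\le q$. So if $\theta$ and $\theta'$ differ in an entry before the $i$th, then
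$$|A_i(\theta)\cap A_i(\theta')|\le\frac{mK}q\le\frac mK.\tag{9}$$

For $c\in\mathbb F_2^D$, let $A_i(\theta,c)$ consist of the members of $A_i(\theta)$ with $\langle c,v\rangle=1$. A *configuration* is a vector $\theta\in\Sigma^K$ together with, for each $i$ with $\theta_i\ne\bot$, a vector $c_i\in\mathbb F_2^D$ that has $\theta_i$ as a prefix. It *serves* the union of the sets $A_i(\theta,c_i)$ over these $i$. The activation sets are the singletons and all subsets of served sets.

The draw of a round is a uniform $c^\star\in\mathbb F_2^D$. The state in phase $j=0,\dots,D-1$ is the string of the first $j$ bits of $c^\star$. The winners are $A_i(\theta(t),c^\star)$. Property (A) holds with $p=1/2$, because $v\ne0$ and the current states and draws form a configuration.

### D.1 The decomposition in (B)

The vector $x(t)$ is dominated by a convex combination of the indicators of served sets and singletons. Choose the coefficients, one per configuration and one per singleton, as a fixed Borel function of $x(t)$.

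If $\theta_i(t)\ne\bot$, let $\nu_{i,c}(t)$ be the total coefficient of the configurations that agree with $\theta(t)$ in entries $1,\dots,i$ and have $c_i=c$. Otherwise let $\nu_{i,c}(t)=0$. For an active source $k=(i,v,\gamma,\zeta)$, put
$$o_k(t)=\sum_{c:\ \langle c,v\rangle=1}\nu_{i,c}(t).$$
Let $\ell_k(t)$ be the contribution to source $k$ of all other terms of the combination. The first requirement of (B) is immediate.

A configuration that agrees with $\theta(t)$ in every entry contributes to no $\ell_k$. Suppose instead that its first disagreement is in entry $h$. Then it contributes to no $\ell_k$ at the levels before $h$, and to at most $m$ of them at level $h$. By (9), it contributes to at most $m/K$ of them at each later level. A singleton contributes to at most one. Hence $\sum_{k\text{ active}}\ell_k(t)\le2m$.

### D.2 Few sources are lucky

Fix a round of level $i$ with window length $s$. Let $t_{j,c}$ be the integral of $\nu_{i,c}$ over phase $j$, and let $t_c=\sum_jt_{j,c}$. Call $c$ *alive* in phase $j$ if its first $j$ bits agree with those of $c^\star$. The vector $(t_{j,c})_c$ is supported on the vectors alive in phase $j$, and its entries sum to at most $s/D$.

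Let $j\le j'$, and condition on all other draws and on the first $j$ bits of $c^\star$. This fixes $(t_{j,c})_c$. A vector alive in phase $j$ is still alive in phase $j'$ with probability $2^{-(j'-j)}$. Therefore
$$\mathbb E\Big[\sum_ct_{j,c}\,t_{j',c}\Big]\le\frac sD\,\mathbb E\Big[\sum_{c\text{ alive in phase }j'}t_{j,c}\Big]\le\frac{s^2}{D^2}\,2^{-(j'-j)}.$$
Summing over all ordered pairs of phases gives $\mathbb E\big[\sum_ct_c^2\big]\le3s^2/D$.

Let $\Phi(v)=\sum_ct_c(-1)^{\langle c,v\rangle}$. For an active source $k$ with label $v$, the integral of $o_k$ over the round equals $\frac12\big(\sum_ct_c-\Phi(v)\big)$. This is at most $\frac12(s+|\Phi(v)|)$, so a lucky source has $|\Phi(v)|>s/2$.

By Parseval's identity, $\sum_{v\in\mathbb F_2^D}\Phi(v)^2=q\sum_ct_c^2$. Hence the expected number of labels with $|\Phi(v)|>s/2$ is at most $12q/D$. Each nonzero label belongs to $q$ active sources of the level. The expected number of lucky sources is thus at most
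$$\frac{12q^2}D\le\frac{24m}D=\frac m{4R}.\qquad∎$$

## E Proof of Lemma 14

Let $\Sigma=\{*,1,\dots,M,\bot\}$. The state $*$ *allows* every $v\in\{1,\dots,M\}$, the state $v$ allows only $v$, and $\bot$ allows nothing. The sources of level $i$ are the pairs $(\omega,v)$ with $\omega\in\Sigma^{i-1}$ and $v\in\{1,\dots,M\}$. Thus $N_0\le(M+2)^K$. Let $A_i(\theta)$ consist of the $m=M$ sources with $\omega=(\theta_1,\dots,\theta_{i-1})$.

The conflict graph has two kinds of edges:

- $(\omega,v)$ is adjacent to $(\omega,v')$ whenever $v'\ne v$;
- $(\omega,v)$ is adjacent to $(\omega',v')$ whenever $\omega'$ begins with $\omega$ followed by a state that does not allow $v$.

The draw of a round is a uniform $v^\star\in\{1,\dots,M\}$. The two phases have states $*$ and $v^\star$, and the winner is the active source with label $v^\star$. Both states allow the winner. So the winners of the levels that are inside a window are pairwise non-adjacent, and (A) holds with $p=1/M$.

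For an active source $k$ of level $i$, put $(o_k,\ell_k)=(x_k,0)$ if $\theta_i(t)$ allows its label, and $(o_k,\ell_k)=(0,x_k)$ otherwise. The active sources that are not allowed, taken over all levels, form a clique. Hence $\sum_{k\text{ active}}\ell_k(t)\le1\le2m$.

Consider a round with window length $s$. A lucky source must be the winner, and it must receive more than $s/4$ units of service in the first phase. The active sources of the level form a clique, so together they receive at most $s/2$ in that phase. Thus at most one of them receives more than $s/4$, and the service in the first phase is independent of $v^\star$. The expected number of lucky sources is therefore at most $1/M=m/(4R)$. This proves (B). ∎
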